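# Spectral Learning of Bivariate Extremes at Low Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how low the threshold can be set in spectral clustering of bivariate extremes from a heavy-tailed linear factor model. The existing theory identifies clusters with connected components of a $k$-nearest neighbor graph. It retains $N=o(n^{1/(\alpha+3)})$ of the $n$ observations, where $\alpha$ is the tail index. Once $N\gg\sqrt n$, observations with two large factors make the graph connected. We show that the algorithm can succeed nonetheless, and give a necessary and sufficient condition on $(N,k)$ for every $\alpha>0$, for both the symmetric and the mutual graph. For $\alpha<1$ and $N\gg\sqrt n$ the condition is $k/N\gg(N/n)^{2/3}$. In the critical window the rescaled spectrum converges to that of a Laplacian on a circle with semipermeable membranes. We identify their permeabilities, which can be random and stable when $\alpha>1$. With $k$ of order $N/\log N$, the retained fraction of the sample need only decay like a power of $1/\log n$.

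*Keywords:* angular measure, effective conductance, Laplacian, nearest neighbor graphs, threshold selection.

## 1. Introduction

Every analysis of extremes starts with a threshold. A high threshold leaves few observations, while a low one admits observations that the limit model does not describe. For multivariate data the limit model is the angular measure. When it is discrete, it can be learned by clustering the directions of the large observations (Janßen and Wan, 2020; Fomichov and Ivanovs, 2023; Deng, Tang and Bai, 2024).

Avella Medina, Davis and Samorodnitsky (2024), henceforth ADS, proposed spectral clustering on the $k$-nearest neighbor ($k$-NN) graph of these directions. For a bivariate linear factor model with symmetric factors and $\alpha>1$, they prove consistency by showing that the clusters are the connected components of the graph. Their growth condition on the threshold amounts to keeping $N=o(n^{1/(\alpha+3)})$ observations.

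No argument based on components can go beyond $N\asymp\sqrt n$. About $N^2/n$ of the extremes have two large factors, and these fill the arcs between the clusters. In the simulations of ADS, $N^2/n$ lies between 5 and 10. We therefore ask: *how far can the threshold be lowered after the clusters have become connected, and what does the algorithm compute when it stops working?*

The intuition behind our answer is electrical. On a circle, a $k$-NN graph essentially sees only the order of the points. Each cluster becomes a uniform wire with conductance of order $k^3/N$. The observations with two large factors join consecutive wires, and the algorithm works when these joints conduct much less than the wires do. Theorem 5.5 gives the limiting spectrum for every ratio of the two conductances, and Theorem 5.6 gives the sharp condition for success. When $k\le N^{1/3}$, the symmetric graph requires exactly $N=o(\sqrt n)$. With the rule for $k$ used by ADS, $N$ can be almost linear in $n$. The mutual graph behaves differently: it fails at high thresholds, and works only if $N\gg\sqrt n$.

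To our knowledge, the theorem of ADS is the closest earlier result. The same authors (2022) study kernel PCA in this model by matrix perturbation. Cluster identification through components of $k$-NN graphs was analyzed by Maier, Hein and von Luxburg (2009). Limits of $k$-NN Laplacians for a fixed density are due to Ting, Huang and Jordan (2010) and Calder and García Trillos (2022), and Hoffmann et al. (2022) study continuum operators for nearly separated clusters. In our problem the density degenerates with $n$, and the limit is decided by a vanishing fraction of the sample.

We borrow the variational approach of García Trillos and Slepčev (2018). Our limit operator generates the snapping out Brownian motion of Lejay (2016), and its three regimes parallel those of the random walk with a slow bond (Erhard, Franco and da Silva, 2021). The appearance of two large factors is an instance of hidden regular variation (Resnick, 2002).

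Section 2 sets out the model, and Section 3 describes the algorithm and the limit operator. Section 4 studies the angular density. Section 5 contains the main results, which Section 6 illustrates. The longer proofs are collected in the Appendix.

## 2. Background on the linear factor model

Let $\mathbf X_1,\dots,\mathbf X_n$ be iid copies of $\mathbf X=A\mathbf Z$. Here $A$ is a real $2\times p$ matrix, $p\ge2$, with pairwise linearly independent columns. The components of $\mathbf Z$ are iid with a symmetric, continuous, strictly positive density $f$ such that
$$f(z)\sim c_0\alpha|z|^{-\alpha-1},\qquad |z|\to\infty,\tag{2.1}$$
for some $\alpha,c_0>0$. Student laws and non-Gaussian symmetric stable laws are examples.

We identify directions $e_\varphi=(\cos\varphi,\sin\varphi)$ with angles. The columns of $A$ and their negatives point in $m=2p$ directions $\varphi_1<\dots<\varphi_m$, which we call *atoms* and index cyclically. After reordering the columns and changing their signs, the column $a_j$ has direction $\varphi_j$. Put $a_{j+p}=-a_j$ and $w_A=\sum_{j\le p}\|a_j\|^\alpha$. Then $\mathbb P(\|\mathbf X\|>u)\sim2c_0w_Au^{-\alpha}$, and the angular measure has mass $\pi_j=\|a_j\|^\alpha/(2w_A)$ at $\varphi_j$; see ADS, Section 4.

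For a threshold $u=u_n\to\infty$, let
$$q=\mathbb P(\|\mathbf X\|>u),\qquad N=nq,\qquad M=nq^2=N^2/n.$$
The number of neighbors is $k=k_n$, and we assume throughout that
$$N\to\infty,\qquad k/\log N\to\infty,\qquad k/N\to0.\tag{2.2}$$

Write $\delta(\varphi)$ for the distance from $\varphi$ to the nearest atom. The *midpoints* are $\mu_j=(\varphi_j+\varphi_{j+1})/2$, and $\Delta_j=\delta(\mu_j)$. A *half-cell* is the arc between an atom and an adjacent midpoint. The $j$th true cluster consists of the extremes whose nearest atom is $\varphi_j$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences.

## 3. Spectral clustering

### 3.1. The graphs and the algorithm

The vertices are the angles of the $\hat N$ observations with $\|\mathbf X_i\|>u$. A vertex *chooses* its $k$ nearest neighbors. In the *symmetric* graph two vertices are joined if at least one chooses the other. In the *mutual* graph they are joined if both do.

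An edge of arc length $t$ has weight $w_{il}=K(t)$, where $K$ is continuous and positive on $[0,\pi]$ and $K(0)=1$. This includes the exponential kernel of ADS. With degrees $d_i=\sum_lw_{il}$, the normalized Laplacian is
$$L=I-\operatorname{diag}(d)^{-1/2}\,W\operatorname{diag}(d)^{-1/2},$$
and its eigenvalues are $\lambda_1\le\lambda_2\le\cdots$.

Following ADS, we use the algorithm of Ng, Jordan and Weiss (2002). Form a matrix from orthonormal eigenvectors for $\lambda_1,\dots,\lambda_m$, scale its rows to unit length, and cluster the rows by a global minimizer of the $m$-means objective. The algorithm is *consistent* if the fraction of misclassified vertices, up to relabeling, tends to zero in probability. An isolated vertex leaves $L$ undefined and counts as a failure.

### 3.2. A Laplacian with membranes

List the vertices counterclockwise, starting from $\mu_0$, and identify the $i$th with the interval $[(i-1)/\hat N,i/\hat N)$ of $\mathbb T=\mathbb R/\mathbb Z$. The output of the algorithm becomes a partition $\hat P$ of $\mathbb T$. The true partition converges to $J=(J_1,\dots,J_m)$, where $J_j=(s_{j-1},s_j)$ and $s_j=\pi_1+\dots+\pi_j$. The distance between two partitions is the measure of the set where their labels differ, minimized over relabelings.

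For $\beta\in[0,\infty]^m$ and $v\in\bigoplus_jH^1(J_j)$, define
$$Q_\beta(v)=\sum_{j=1}^m\int_{J_j}(v')^2+\sum_{j=1}^m\beta_j\big(v(s_j+)-v(s_j-)\big)^2,\tag{3.1}$$
with $\infty\cdot0=0$. We call $\beta_j$ the *permeability* at $s_j$. The value $0$ cuts the circle at $s_j$, and the value $\infty$ makes $s_j$ invisible. Let $\Lambda_1(\beta)\le\Lambda_2(\beta)\le\cdots$ be the eigenvalues of $Q_\beta$ in $L^2(\mathbb T)$.

Let $\mathbf v=(v^1,\dots,v^m)$ consist of orthonormal eigenfunctions for the first $m$ eigenvalues. Optimal $m$-means centers for the law of $\mathbf v/\|\mathbf v\|$ under Lebesgue measure induce a partition of $\mathbb T$. Denote by $\mathcal P(\beta)$ the set of all partitions obtained in this way.

**Lemma 3.1.**

1. Each $\Lambda_l$ is continuous on $[0,\infty]^m$. Moreover $\Lambda_{m+1}>0$, and $\Lambda_m(\beta)=0$ if and only if $\beta=0$.
2. All cells of a partition in $\mathcal P(\beta)$ have positive measure. If $\beta^r\to\beta$ and $P^r\in\mathcal P(\beta^r)$, then a subsequence of $(P^r)$ converges to an element of $\mathcal P(\beta)$.
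3. $\mathcal P(\beta)=\{J\}$ for all $\beta$ in a neighborhood of $0$.

## 4. The angular density between the clusters

Let $g_n$ be the density of the angle of $\mathbf X$ given $\|\mathbf X\|>u$. Writing $a\wedge b=\det(a,b)$, set
$$h(\varphi)=\frac{\alpha}{8w_A^2}\sum_{1\le i<l\le p}\frac{|a_i\wedge a_l|^{2\alpha+1}}{|e_\varphi\wedge a_i|^{\alpha+1}|e_\varphi\wedge a_l|^{\alpha+1}},\qquad \gamma_j=\frac1{8w_A^2}\sum_{l=1}^p|a_j\wedge a_l|^\alpha.\tag{4.1}$$
Then $h(\varphi_j+t)\sim\alpha\gamma_j|t|^{-\alpha-1}$ as $t\to0$. Also let
$$\psi(t)=\int_1^\infty s^{-\alpha}(1+st)^{-\alpha-1}\,ds.$$
For $t\ge1/2$ we have $\psi(t)\asymp t^{-\alpha-1}$. On $(0,2]$, $\psi(t)$ is comparable to $1$, $\log(4/t)$ or $t^{\alpha-1}$, according as $\alpha>1$, $\alpha=1$ or $\alpha<1$.

**Proposition 4.1.**

1. $g_n(\varphi)\asymp u\,\psi(u\delta(\varphi))$, uniformly in $\varphi$.
2. $g_n(\varphi)\sim q\,h(\varphi)$, uniformly as $u\delta(\varphi)\to\infty$.
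3. For fixed $R$, $g_n(\varphi')/g_n(\varphi)\to1$ uniformly when $1/R\le u\delta(\varphi)\le R$ and $u|\varphi'-\varphi|\to0$.

*Proof.* Fix $i<l$, and let $z_i(x),z_l(x)$ be the coordinates of $x$ in the basis $(a_i,a_l)$. Put $Y=\sum_{r\ne i,l}a_rZ_r$ and $Z^*=\max_{r\ne i,l}|Z_r|$, both zero if $p=2$. With $f_{il}(x)=f(z_i(x))f(z_l(x))/|a_i\wedge a_l|$, the density of $\mathbf X$ is
$$f_{\mathbf X}(x)=\mathbb Ef_{il}(x-Y).\tag{4.2}$$
Restricting to $\|Y\|\le1$ gives $f_{\mathbf X}\ge cf_{il}$. Decomposing instead according to the two factors that are largest in absolute value gives, almost everywhere,
$$f_{\mathbf X}(x)=\sum_{i<l}\mathbb E\Big[f_{il}(x-Y);\ \min\big(|z_i(x-Y)|,|z_l(x-Y)|\big)>Z^*\Big].$$
On the indicated event, $|z_i(x)|\le|z_i(x-Y)|+CZ^*\le C|z_i(x-Y)|$, and likewise for $z_l$. The integrand is therefore at most $Cf_{il}(x)$.

Let $\varrho(x)$ be the distance from $x$ to $\bigcup_i\mathbb Ra_i$. We have shown that
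$$f_{\mathbf X}(x)\asymp\sum_{i<l}f_{il}(x)\asymp(1+\|x\|)^{-\alpha-1}(1+\varrho(x))^{-\alpha-1}.$$
By dominated convergence, $f_{\mathbf X}(x)\sim\sum_{i<l}f_{il}(x)$ as $\varrho(x)\to\infty$. Since $g_n(\varphi)=q^{-1}\int_u^\infty f_{\mathbf X}(re_\varphi)\,r\,dr$ and $\varrho(re_\varphi)=r\sin\delta(\varphi)$, parts 1 and 2 follow from (2.1).

Our assumptions on $f$ give $\sup_z|f(z+t)/f(z)-1|\to0$ as $t\to0$. By (4.2), $f_{\mathbf X}$ has the same property. This proves part 3 for the portion $r\le Su$ of the radial integral, for any fixed $S$. The remainder has relative size at most $C_RS^{-2\alpha}$. ∎

Let $\nu(d\varphi)=Ng_n(\varphi)\,d\varphi$ be the mean measure of the vertices. Away from the atoms its density is asymptotic to $Mh$. Every half-cell $H$ has $\nu(H)\ge cN$. If $H$ has length $\Delta$, then
$$M+\nu(H\cap\{\delta\ge t\})\asymp Mt^{-\alpha},\qquad 1/u\le t\le\Delta,\tag{4.3}$$
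and the upper bound holds for all $0<t\le\Delta$. Write $\#I$ for the number of vertices in an arc $I$.

**Lemma 4.2.** There are $\varepsilon_n\to0$ such that, with probability tending to one,
$$|\#I-\nu(I)|\le\varepsilon_n(\nu(I)+k)\quad\text{for all arcs }I,\tag{4.4}$$
and, provided $M\to\infty$,
$$|\#I-\nu(I)|\le\varepsilon_n(\nu(I)+M)\quad\text{for all arcs }I\text{ ending at a midpoint}.\tag{4.5}$$

*Proof.* It suffices to treat a fixed $\varepsilon$. For (4.4), divide the circle into arcs of mass about $\varepsilon k$, and apply Chernoff's bound to each, using $k\gg\log N$. For (4.5), apply Chebyshev's inequality to the arcs of mass $\varepsilon M(1+\varepsilon)^l$, $l\ge0$, starting at a midpoint. The failure probabilities sum to $O(1/M)$. In both cases, other arcs are handled by monotonicity. ∎

## 5. Asymptotic analysis of the spectrum of the extremal $k$-NN graph

We first show that the bottom of the spectrum depends on each midpoint through a single number, an effective conductance. We then evaluate that number.

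The *depth* $r(i)$ of a vertex is its rank in its half-cell, counted from the midpoint. Put $\ell(i)=\min\{k,M+r(i)\}$. The *neck* $T_j$ consists of the vertices of depth at most $2k$ in the two half-cells that meet at $\mu_j$. We call these half-cells the left and right sides, and mark them by $-$ and $+$.

For a function $v$ on the vertices, let $\mathcal E(v)=\sum_{\{i,l\}}w_{il}(v_i-v_l)^2$. Let $\mathcal E_j(v)$ be the same sum over the edges inside $T_j$. Let $\bar v_j^\pm$ be the averages of $v$ over the depths in $(k/4,k/2]$ on the two sides.

**Lemma 5.1.** Suppose that the graph is symmetric or that $M\to\infty$. On the event of Lemma 4.2, the following hold for large $n$.

1. If $M\to\infty$ or $r(i)>k/8$, then $i$ is joined to every vertex within $c\,\ell(i)$ places of it. In particular, the graph is connected if $M\to\infty$.
2. Fix $R$. A vertex with $1/R\le u\delta\le R$ is joined to all vertices within $(\frac12-o(1))k$ places and to none beyond $(\frac12+o(1))k$ places, with weights $1+o(1)$. The fraction of other vertices tends to zero as $n\to\infty$ and then $R\to\infty$.
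3. For every $v$,
$$\sum_{i\in T_j}d_i\min_\pm(v_i-\bar v_j^\pm)^2\le C\,\mathcal E_j(v).$$

We use two versions of the conductance of the neck:
$$\underline G_j=\min\{\mathcal E_j(v):\bar v_j^+-\bar v_j^-=1\},$$
$$\overline G_j=\min\{\mathcal E_j(v):v=0\text{ on the left and }v=1\text{ on the right at all depths}>k/4\}.$$
Clearly $\underline G_j\le\overline G_j$.

**Proposition 5.2.** Suppose that the graph is symmetric or that $M\to\infty$. Consider any sequence of samples in the events of Lemma 4.2 such that, for every $j$, both $24N\underline G_j/k^3$ and $24N\overline G_j/k^3$ tend to $\beta_j\in[0,\infty]$. Then
$$\frac{24N^2}{k^2}\lambda_l\to\Lambda_l(\beta)\quad\text{for every }l,\qquad \operatorname{dist}\big(\hat P,\mathcal P(\beta)\big)\to0.\tag{5.1}$$

When $1\ll M\ll k$, the conductances will turn out to be of order $M^2b_n$. Here $t_n=\max\{1,\min(M^\alpha,k/M)\}$ and
$$b_n=\begin{cases}1,&\text{mutual graph, or symmetric graph with }\alpha<1,\\ 1+\log t_n,&\text{symmetric graph with }\alpha=1,\\ t_n^{1-1/\alpha},&\text{symmetric graph with }\alpha>1.\end{cases}$$
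The parameter that governs the problem is thus
$$\theta_n=\frac{NM^2b_n}{k^3}=\frac{N^5b_n}{n^2k^3}.\tag{5.2}$$

To state the constants, put
$$\sigma=(M/k)^{1/\alpha},\qquad\kappa_j=\tfrac12h(\mu_j)\big(\gamma_j^{1/\alpha}+\gamma_{j+1}^{1/\alpha}\big).$$
The function
$$\zeta_j(x)=\tfrac12\big[(\gamma_j/x)^{1/\alpha}-(\gamma_{j+1}/(1-x))^{1/\alpha}\big]$$
is a bijection from $(0,1)$ to $\mathbb R$. Define $\Phi_j$ by $\Phi_j(\zeta_j(x))=x(1-x)$. Let $\Pi_j$ be a Poisson process on $\mathbb R$ of rate $h(\mu_j)$, and let $(\Gamma_{j,l})_{l\ge1}$ be the arrival times of a unit rate Poisson process, all independent.

For the symmetric graph with $\alpha>1$, suppose that $M\sigma\to\tau\in[0,\infty]$. For the symmetric graph, define $\xi_j$ as follows.

| Regime | $\xi_j$ |
|---|---|
| $\alpha<1$ | $\iint K(y-x)h(x)h(y)\,dx\,dy$ over $\varphi_j<x<\mu_j<y<\varphi_{j+1}$ with $y-x<\max(\delta(x),\delta(y))$ |
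| $\alpha=1$ | $K(\Delta_j)\,\kappa_j$ |
| $\alpha>1,\ \tau=\infty$ | $K(\Delta_j)\,\kappa_j\,\alpha/\big((\alpha-1)(2\alpha-1)\big)$ |
| $\alpha>1,\ 0<\tau<\infty$ | $K(\Delta_j)\min(\tau,\tau^\alpha)^{-1}\sum_{t\in\Pi_j}\Phi_j(t/\tau)$ |
| $\alpha>1,\ \tau=0$ | $K(\Delta_j)\,\kappa_j^\alpha\sum_{l\ge1}\Gamma_{j,l}^{-\alpha}$, a positive $1/\alpha$-stable variable |

For the mutual graph, let $\xi_j=\inf_F\mathcal D_j(F)$, where
$$\mathcal D_j(F)=\iint_{0<y-x<\min(\delta(x),\delta(y))}K(y-x)\big(F(y)-F(x)\big)^2h(x)h(y)\,dx\,dy.$$
Both variables range over $(\varphi_j,\varphi_{j+1})$. The infimum is over step functions with values in $[0,1]$ that equal $0$ near $\varphi_j$ and $1$ near $\varphi_{j+1}$.

**Proposition 5.3.**

1. If $M\to\infty$, then $\underline G_j\ge c\min(M,k)^2$ with probability tending to one.
2. If $M\to\infty$ and $M=o(k)$, with $\tau$ as above where relevant, then $\underline G_j/\overline G_j\to1$ in probability and $(\overline G_j/(M^2b_n))_j\Rightarrow(\xi_j)_j$. Almost surely, $0<\xi_j<\infty$.
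3. If the graph is symmetric and $M\to M_\infty<\infty$, then $\overline G_j$ is tight and $\underline G_j=(1+o_P(1))\overline G_j$. If $M_\infty=0$, then $\mathbb P(\overline G_j=0)\to1$. If $M_\infty>0$, then $\liminf\mathbb P(\min_j\underline G_j>B)>0$ for every $B$.

The one remaining case is the mutual graph at a high threshold.

**Proposition 5.4.** If $M$ is bounded, the mutual graph has an isolated vertex with probability bounded away from zero.

*Proof.* Let $t=cM^{1/\alpha}$, with $c$ so small that $t\le\Delta_1/10$. Then $ut\to\infty$. In the half-cell $(\varphi_1,\mu_1)$, the arcs $\{t\le\delta\le9t\}$ and $\{3t\le\delta\le4t\}$ have $\nu$-masses bounded away from $0$ and $\infty$. With probability bounded below, the first arc contains exactly one vertex $i$, and $i$ lies in the second.

With probability tending to one, more than $k$ vertices of this half-cell have $\delta<t$. Then $i$ chooses only such vertices. Each of them makes all its choices within distance $t$, so none chooses $i$. ∎

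ADS state that their results hold for both graphs. Since their assumptions imply $M\to0$, Proposition 5.4 shows that their connectivity theorem has to be restricted to the symmetric graph.

We can now describe the algorithm throughout the connected regime.

**Theorem 5.5.** Suppose that $M\to\infty$ and $\theta_n\to\theta\in[0,\infty]$. For the symmetric graph with $\alpha>1$, suppose also that $M\sigma\to\tau$. Set $\beta_j=24\,\theta\,\xi_j$. Then
$$\Big(\frac{24N^2}{k^2}\lambda_l\Big)_{l\ge1}\Rightarrow\big(\Lambda_l(\beta)\big)_{l\ge1}.$$
Moreover, the samples can be coupled with $\beta$ so that (5.1) holds almost surely.

*Proof.* Since $\theta_n\ge(M/k)^2N/k$, a finite $\theta$ forces $M=o(k)$. By parts 1 and 2 of Proposition 5.3, the vectors $(24N\underline G_j/k^3)_j$ and $(24N\overline G_j/k^3)_j$ converge jointly in law to $(\beta,\beta)$. Apply Skorokhod's representation to these vectors and the indicator of the event of Lemma 4.2. Draw the samples from their conditional laws, and use Proposition 5.2. ∎

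The main result concerns the following condition:
$$\begin{aligned}&\min(M,\theta_n)\to0&&\text{for the symmetric graph},\\&M\to\infty\ \text{ and }\ \theta_n\to0&&\text{for the mutual graph}.\end{aligned}\tag{S}$$
Changing $A$ changes $q$ by a bounded factor, so (S) does not depend on $A$.

**Theorem 5.6.** Assume (2.1) and (2.2).

1. For every $A$, the ratio $\lambda_m/\lambda_{m+1}$ tends to zero in probability if and only if (S) holds.
2. Under (S), spectral clustering is consistent for every $A$.
3. If (S) fails and $p\ge3$, there is a $2\times p$ matrix $A$ for which spectral clustering is inconsistent.

*Proof.* Proposition 5.4 disposes of the mutual graph when $M\not\to\infty$. In all other cases we may pass to subsequences along which $M$, $M/k$, $M\sigma$ and $\theta_n$ converge in $[0,\infty]$. By Proposition 5.3 and compactness, we may also assume that both vectors of rescaled conductances converge in law to the same $\beta$. As in Theorem 5.5, (5.1) then holds almost surely under a coupling. Note that $\theta_n\asymp N/k^3$ when $M$ has a finite positive limit.

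Under (S), Proposition 5.3 gives $\beta=0$. Lemma 3.1 then yields consistency and $\lambda_m/\lambda_{m+1}\to0$.

If (S) fails, choose the subsequence so that $M$ and $\theta_n$ have positive limits. Then $\mathbb P(\beta\ne0)>0$, and on this event the eigenvalue ratio has a positive limit. This proves parts 1 and 2.

For part 3, consider only matrices with $w_A=1$, so that the limits of $M$, $M/k$, $M\sigma$ and $\theta_n$ do not depend on $A$. When $\beta_1=\beta_{p+1}=\infty$, the form $Q_\beta$ depends on the masses only through $\pi_1+\pi_2,\pi_3,\dots,\pi_p$. Fix these numbers. By Lemma 3.1(2) and compactness, there is $\varepsilon>0$ such that all cells of all partitions in $\mathcal P(\beta)$ have measure at least $4\varepsilon$, for all such $\beta$.

Choose $\pi_1<\varepsilon$. By the same lemma, there is $B$ such that all cells have measure at least $2\varepsilon$ whenever $\beta_1,\beta_{p+1}\ge B$. On this event the algorithm asymptotically misclassifies a fraction at least $\varepsilon$. It remains to choose the directions of the columns so that the event has positive probability.

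By Proposition 5.3, any directions will do if $M$ has a finite limit or $\theta=\infty$. The same is true if the $\xi_j$ are random, since they are then independent and unbounded.

Otherwise $\beta=24\theta\xi$ is deterministic and $\xi_{p+1}=\xi_1$. Let $\varphi_2\downarrow\varphi_1$, keeping the directions of the other columns fixed. The terms of (4.1) involving $a_3$ give $\gamma_1\ge c$ and $h\ge c\,\delta^{-\alpha-1}$ on $(\varphi_1,\varphi_2)$, uniformly in $\Delta_1$. Hence $\kappa_1\ge c\Delta_1^{-\alpha-1}$.

In the two cases where $\xi_1$ is given by a double integral, replace $K$ by $1$ and $h$ by $\delta^{-\alpha-1}$. By scaling, the result is $c_*\Delta_1^{-2\alpha}$. Here $c_*>0$, because for any fixed $A$ we have $h\le C\delta^{-\alpha-1}$ and $\xi_1>0$. Thus $\xi_1\to\infty$ in every case, and a small enough $\Delta_1$ gives $\beta_1,\beta_{p+1}\ge B$. ∎

**Corollary 5.7.** Under (S), the estimated cluster proportions converge in probability to the $\pi_j$, and the cluster means of $\mathbf X_i/\|\mathbf X_i\|$ converge in probability to the $e_{\varphi_j}$, up to relabeling.

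*Proof.* The true clusters have these properties, and only $o_P(N)$ unit vectors are misassigned. ∎

**Remark 5.8.** For a fixed $A$ and deterministic $\xi$, Lemma 3.1(3) shows that the labels remain consistent for small $\theta>0$, although the eigenvalue ratio no longer vanishes. This is why part 3 selects the matrix. At the other extreme, $\theta=\infty$, the set $\mathcal P(\beta)$ depends only on $m$. The algorithm then cuts the ordered sample according to the trigonometric basis, whatever the true masses are.

## 6. Illustrations

### 6.1. The rule $k\asymp N/\log N$

ADS use $k$ of this order in their experiments. Here $\theta_n\asymp q^2b_n(\log N)^3$, which tends to zero whenever $N\le n^{0.9}$. For larger $N$ and $\alpha\ge1$, we have $t_n\asymp\max\{1,1/(q\log n)\}$. Condition (S) therefore reads as follows.

| Graph | Condition (S) |
|---|---|
| symmetric, $\alpha<1$ | $N\ll n/(\log n)^{3/2}$ |
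| symmetric, $\alpha=1$ | $N\ll n/\big((\log n)^{3/2}(\log\log n)^{1/2}\big)$ |
| symmetric, $\alpha>1$ | $N\ll n/(\log n)^{(2\alpha+1)/(\alpha+1)}$ |
| mutual, any $\alpha$ | $\sqrt n\ll N\ll n/(\log n)^{3/2}$ |

For $\alpha=1.8$, the index in the moving average example of ADS, their theory for iid samples requires $N\ll n^{5/24}$. The sharp condition for the symmetric graph is $N\ll n/(\log n)^{23/14}$.

### 6.2. Polynomial scales

Let $N\asymp n^a$ and $k\asymp n^b$, with $0<b<a<1$. For the symmetric graph, (S) always holds if $a<1/2$. If $a\ge1/2$, it holds exactly when
$$b>\frac{5a-2}3\qquad(\alpha\le1),$$
$$b>\min\Big\{\frac{a+(1+\alpha)(2a-1)}3,\ a-\frac{\alpha+1}{2\alpha+1}(1-a)\Big\}\qquad(\alpha>1).$$
For the mutual graph, it holds exactly when $a>1/2$ and $b>(5a-2)/3$. Thus for $\alpha>1$ and $a>1/2$, the mutual graph needs fewer neighbors than the symmetric one.

## 7. Discussion

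In the plane, spectral clustering of extremes survives the merging of the connected components if the number of neighbors grows quickly enough. The restriction (S) comes from the $k$-NN graph and not from the statistical problem, since the empirical angular measure is consistent for every intermediate threshold.

We have treated symmetric factors, deterministic $u$ and $k$, and no added noise. Our density assumption is slightly stronger than that of ADS, and we require $k/\log N\to\infty$ where they allow a large multiple of $\log n$. Deleting small components might repair the mutual graph at high thresholds; we have not analyzed that modification. When $A$ has rank three or more, the angles have no cyclic order, and our proofs do not apply.

## Appendix

### Proof of Lemma 3.1

We use a standard variational argument, which will also serve for Proposition 5.2. Let $Q_r$ be nonnegative quadratic forms with discrete spectra, on spaces of functions on $\mathbb T$ with Hilbert norms $\|\cdot\|_r$. Assume the following.

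* **(V1)** Every sequence with $Q_r(v_r)+\|v_r\|_r^2$ bounded has a subsequence along which $v_r\to v$ in measure, $\|v_r\|_r\to\|v\|_{L^2}$ and $Q_\beta(v)\le\liminf Q_r(v_r)$. The same is true starting from any subsequence.
* **(V2)** On a form-dense subspace of the domain of $Q_\beta$, there are linear maps $v\mapsto v_r$ with $\|v_r\|_r\to\|v\|_{L^2}$ and $Q_r(v_r)\to Q_\beta(v)$.

*Eigenvalues and eigenfunctions.* By (V2) and the min–max principle, the $l$th eigenvalue of $Q_r$ has upper limit at most $\Lambda_l(\beta)$. Apply (V1) to the first $l$ orthonormal eigenfunctions and to their linear combinations. Their subsequential limits $v^1,\dots,v^l$ are orthonormal, and $Q_\beta(\sum c_av^a)$ is at most $\sum c_a^2$ times the limit of the $l$th eigenvalue. So the eigenvalues converge. Also $Q_\beta(v^a)\le\Lambda_a(\beta)$ for each $a$, which by induction makes the $v^a$ eigenfunctions.

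*Partitions.* The kernel of $Q_\beta$ consists of functions that are constant on each $J_j$. Its dimension is at most $m$, with equality only for $\beta=0$. In particular, the constant $1$ lies in the span of $v^1,\dots,v^m$, so $\|\mathbf v\|\ge1$. The normalized embeddings therefore converge in measure to $\mathbf v/\|\mathbf v\|$.

The $m$-means objectives then converge uniformly over centers in the unit ball. Hence limits of optimal centers are optimal, as in Pollard (1981). The law of $\mathbf v/\|\mathbf v\|$ has at least $m$ support points, because the $v^a$ are linearly independent. For such a law, optimal centers are distinct, their Voronoi cells have positive mass, and the cell boundaries have mass zero (Graf and Luschgy, 2000, Theorems 4.1 and 4.2). Consequently the partitions converge, along subsequences, to elements of $\mathcal P(\beta)$.

*Application.* For $Q_r=Q_{\beta^r}$ with $\beta^r\to\beta$, (V2) holds with $v_r=v$. Condition (V1) follows from the compact embedding of $H^1(J_j)$ in $C(\bar J_j)$. This proves parts 1 and 2. For $\beta=0$, the embedding takes $m$ distinct values, one on each $J_j$. As $\beta^r\to0$, the subsequential convergence of the embeddings is uniform on each $J_j$ and the centers converge to these values. This proves part 3. ∎

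### Proof of Lemma 5.1

A vertex and its choices form $k+1$ consecutive vertices. Hence edges span at most $k$ places, and $d_i\le Ck$. Write $\delta_i$ for the value of $\delta$ at vertex $i$, and $\rho_i$ for the distance to its $k$th neighbor. Each half-cell contains at least $cN$ vertices. Moreover, if $M=o(k)$, then for each fixed $\eta>0$ only $o(k)$ vertices have $\delta\ge\eta$. Thus, uniformly on the necks,
$$\rho_i<\delta_i,\qquad\text{and}\qquad\rho_i=\delta_i-o(1)\ \text{ if }M=o(k).\tag{A.1}$$

*Part 1.* We claim that if an arc $I$ ends at $\varphi$ and $\nu(I)\le c\min\{k,M\delta(\varphi)^{-\alpha}\}$, then its reflection about $\varphi$ has mass at most $C\nu(I)$.

Suppose first that $\delta(\varphi)\ge1/u$. Within distance $\delta(\varphi)/2$ of $\varphi$, the density of $\nu$ is comparable to $M\delta(\varphi)^{-\alpha-1}$. For small $c$ the arc $I$ stays in this range, which gives the claim. If instead $\delta(\varphi)<1/u$, then $I$ has length $O(k/(Nu))=o(1/u)$. The claim then follows because each of the weights $1$, $\log(4/|t|)$ and $|t|^{\alpha-1}$ is doubling on $(-2,2)$.

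Now suppose that $M\to\infty$ or $r(i)>k/16$. By (4.3)–(4.5), $\ell(i)\le C\min\{k,M\delta_i^{-\alpha}\}$. Take an arc $I$ starting at $i$, in either direction, with $\nu(I)=c\,\ell(i)$ and $c$ small. By the claim and (4.4), $I$ and its reflection together contain at most $k$ vertices. So $i$ chooses all other vertices of $I$.

Also $\#I\sim\nu(I)$. If $\ell(i)\ge k/16$, this follows from (4.4). Otherwise it follows from (4.5), since $I$ is the union or difference of two arcs of mass $O(\ell(i))$ ending at a midpoint. Thus $i$ chooses at least $c\,\ell(i)/2$ vertices on each side. As $\ell$ changes by at most one between consecutive vertices, these choices are mutual after decreasing $c$.

*Part 2.* Near such a vertex the density of $\nu$ is of order $Nu$, so an arc of mass $3k$ has length $o(1/u)$. By Proposition 4.1(3), the density is constant up to a factor $1+o(1)$ on such arcs. By (4.4), the vertex and all vertices within $k$ places of it make $(\frac12+o(1))k$ choices on each side. The last assertion holds because $\psi$ is integrable.

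*Part 3.* If two blocks $B,B'$ of comparable size together form a clique, and $\bar v_B$ denotes the average over $B$, then
$$|B|^2(\bar v_B-\bar v_{B'})^2+|B|\sum_{i\in B}(v_i-\bar v_B)^2\le C\sum_{i,l\in B\cup B'}w_{il}(v_i-v_l)^2.\tag{A.2}$$

Suppose that $M\to\infty$. Using part 1, cut one side of the neck into consecutive blocks $B_1,\dots,B_e$ of increasing depth. Choose their sizes comparable to $\ell$ and such that any two consecutive blocks form a clique. The sizes grow geometrically until they reach order $k$, after which boundedly many blocks remain. Hence, for some $\omega<1$,
$$|B_a|\,|\bar v_{B_a}-\bar v_{B_e}|\le C\sum_{b\ge a}\omega^{b-a}|B_b|\,|\bar v_{B_b}-\bar v_{B_{b+1}}|.$$
Young's convolution inequality and (A.2) now give
$$\sum_i\ell(i)(v_i-\bar v_{B_e})^2\le C\mathcal E_j(v).$$
In particular, $k^2(\bar v_j^\pm-\bar v_{B_e})^2\le C\mathcal E_j(v)$ for the side under consideration. Writing $v_i^*$ for the average $\bar v_j^\pm$ on the side of $i$, we obtain
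$$\sum_{i\in T_j}\ell(i)(v_i-v_i^*)^2\le C\mathcal E_j(v).\tag{A.3}$$
Without the assumption $M\to\infty$, the same proof gives (A.3) with the sum restricted to $r(i)>k/4$.

For the mutual graph it remains to check that $d_i\le C\ell(i)$ when $r(i)\le k/4$. By (A.1), every neighbor $l$ of $i$ has $\delta_l>\delta_i/2$. By (4.3) and (4.5), there are at most $CM\delta_i^{-\alpha}\le C(M+r(i))$ such vertices. Together with $d_i\le Ck$, this gives the bound.

In the symmetric graph, a vertex with $r(i)\le k/4$ chooses all depths in $(k/4,k/2]$ on at least one side. If it makes fewer than $k/2$ choices across the midpoint, it does so on its own side. For such a side, Jensen's inequality gives
$$k(v_i-\bar v_j^\pm)^2\le C\sum_{l\in T_j}w_{il}(v_i-v_l)^2.\tag{A.4}$$
Summing over $i$ completes the proof. ∎

### Proof of Proposition 5.2

Put $Q_n=24N\mathcal E/k^3$ and $\|v\|_n^2=(Nk)^{-1}\sum_id_iv_i^2$. The eigenvalues of $Q_n$ relative to this norm are $24N^2\lambda_l/k^2$. Its eigenvectors are those of $L$ multiplied by $\operatorname{diag}(d)^{-1/2}$, up to a common constant, so the normalized rows are the same. It suffices to verify (V1) and (V2).

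*Compactness.* Suppose that $Q_n(v_n)+\|v_n\|_n^2\le C$, and write $v_{n,i}$ for the entries of $v_n$. In each true cluster, cut the vertices of depth greater than $k/4$ into blocks of size comparable to $k$, with any two consecutive blocks forming a clique. By (A.2),
$$\frac Nk\sum_a(\bar v_{n,B_{a+1}}-\bar v_{n,B_a})^2\le C,\qquad\sum_a\sum_{i\in B_a}(v_{n,i}-\bar v_{n,B_a})^2\le C\frac{k^2}N.$$
These vertices have $d_i\asymp k$. The piecewise linear interpolant of the block averages is therefore bounded in $H^1$. Along a subsequence, after an affine identification of its domain with $J_j$, it converges uniformly to some $v\in H^1(J_j)$.

The second bound shows that $v_n\to v$ in $L^2$ on these vertices, and that $\bar v_{n,j}^\pm\to v(s_j\pm)$. By Lemma 5.1(3), the necks contribute $O(k^2/N^2)+O(k/N)$ to $\|v_n\|_n^2$. Finally, $d_i/k$ is bounded and tends to one in measure. Hence $\|v_n\|_n\to\|v\|_{L^2}$.

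*Lower bound.* By the definition of $\underline G_j$, the edges in $T_j$ contribute at least $\beta_j(v(s_j+)-v(s_j-))^2$ to $\liminf Q_n(v_n)$. In particular, the jump vanishes if $\beta_j=\infty$.

The vertices with $1/R\le u\delta\le R$ form $2m$ runs, disjoint from the necks. Along a subsequence, for every integer $R$, these runs converge to intervals of $\mathbb T$. Let $I$ be one of them and let $\chi\in C_c^\infty(I)$. Use the inequality $a^2\ge2ab-b^2$ with $b=s\chi(i/\hat N)/\hat N$, and sum by parts. Uniformly in $1\le s\le k$, the sum over the run satisfies
$$\sum_i(v_{n,i+s}-v_{n,i})^2\ge\frac{s^2}{N}\Big(-2\int v\chi'-\int\chi^2+o(1)\Big).$$
By Lemma 5.1(2), we may sum over $s\le(\frac12-o(1))k$, and then $\sum s^2\sim k^3/24$. Taking the supremum over $\chi$ shows that the run contributes at least $\int_I(v')^2$. Letting $R\to\infty$ proves (V1).

*Recovery.* The functions of finite energy that are smooth on each $J_j$ and constant near its ends are form-dense. Given such a $v$, extend $v|_{J_j}$ by constants, and evaluate it at $i/\hat N$ for the vertices of cluster $j$ outside the necks. On $T_j$, use
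$$v(s_j-)+\big(v(s_j+)-v(s_j-)\big)g,$$
where $g$ attains $\overline G_j$ and takes values in $[0,1]$.

The neck contributes exactly $24N\overline G_j/k^3$ times the squared jump. By Lemma 5.1(2), the remaining edges contribute $\sum_j\int_{J_j}(v')^2+o(1)$. Indeed, an exceptional vertex contributes only $O(1/N)$. The norms converge because the functions are bounded. This proves (V2). ∎

### Proof of Proposition 5.3

We work on the event of Lemma 4.2. Fix $j$, and write $\mu,\Delta,\Phi$ for $\mu_j,\Delta_j,\Phi_j$.

**Step 1: the general lower bound.** If $M\to\infty$, the first $c\min(M,k)$ vertices on each side of $\mu$ together form a clique. For $i$ on the left and $l$ on the right of this clique,
$$(\bar v_j^+-\bar v_j^-)^2\le3\big[(v_i-v_i^*)^2+(v_i-v_l)^2+(v_l-v_l^*)^2\big].$$
Summing over such pairs and using (A.3) proves part 1.

**Step 2: the mutual graph, $1\ll M\ll k$.** Evaluate an admissible step function $F$ at the vertices. Along an edge of the neck, $\delta$ changes by a factor less than two. So only vertices in a fixed compact subset of $(\varphi_j,\varphi_{j+1})$ contribute to the energy. By (A.1), (4.5) and Proposition 4.1(2), the energy is $M^2(\mathcal D_j(F)+o(1))$. Hence $\limsup\overline G_j/M^2\le\xi_j<\infty$.

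Conversely, let $v$ attain $\underline G_j$, with $\bar v_j^-=0$ and $\bar v_j^+=1$. By (A.3) and the bound $d_i\le C\ell(i)$, we have $\sum_{T_j}d_i(v_i-v_i^*)^2\le CM^2$.

Fix $S$. One of the disjoint sets $\{\eta/2<\delta\le2\eta\}$, with $\eta=4^{-s}\Delta$ and $1\le s\le S$, contributes at most $CM^2/S$ to this sum. Replace $v$ by $v^*$ on $\{\delta\le\eta\}$. An edge crossing the level $\eta$ has both ends in the chosen set and on the same side. The energy therefore grows by at most $CM^2/S$. Next truncate $v$ to $[0,1]$, which does not increase the energy.

Divide $\{\delta>\eta/2\}$ into short intervals, with the level $\eta$ among the division points. Let $F$ be the average of $v$ on each interval, extended by $0$ and $1$. This $F$ is admissible.

Consider a pair of intervals whose closed product lies inside the domain of integration of $\mathcal D_j$. For large $n$ the two are completely joined, and Jensen's inequality bounds the energy between them from below in terms of the averages. The other pairs that meet the domain have total $h\otimes h$ mass tending to zero with the mesh. Letting $n\to\infty$ and then the mesh tend to zero gives
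$$\liminf\underline G_j/M^2\ge\xi_j-C/S.$$
Let $S\to\infty$. Positivity of $\xi_j$ follows from Step 1.

**Step 3: a reduction for the symmetric graph, $M=o(k)$.** Fix $0<\eta<\Delta/10$. Let $D$ be the set of vertices within $\eta$ of $\mu$. Let $U\supset D$ be the set of vertices in $(\varphi_j,\varphi_{j+1})$ with $\delta\ge\eta$. Then $|U|=o(k)$ and $\mathbb E|U|\le C_\eta M$.

Let $\mathcal F$ be the set of edges that cross $\mu$ or meet $D$. By (A.1), a vertex at distance $z$ from $\mu$ chooses, across $\mu$, only vertices with $\delta>2z$. Also, a vertex that chooses across $\mu$ or in $D$ has $\delta>(\Delta-\eta)/2$. Hence an edge of $\mathcal F$ either lies within $U$ or is chosen by a vertex of $D$. In particular, a vertex outside $D$ meets at most $|U|$ edges of $\mathcal F$.

Given $v$, let $\tilde v=v$ on $D$ and $\tilde v=v^*$ on $T_j\setminus D$. Only edges of $\mathcal F$ contribute to $\mathcal E_j(\tilde v)$. By (A.3) for depths greater than $k/4$ and (A.4) for the others,
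$$\sum_{\{i,l\}\in\mathcal F}w_{il}\big((v-\tilde v)_i-(v-\tilde v)_l\big)^2\le C|U|\sum_{i\in T_j\setminus D}(v_i-v_i^*)^2\le C\frac{|U|}k\mathcal E_j(v).$$
So $\mathcal E_j(\tilde v)\le(1+o(1))\mathcal E_j(v)$. Let $G^0$ be the least energy of a function that, outside $D$, equals $0$ on the left and $1$ on the right. We have shown that
$$(1-o(1))G^0\le\underline G_j\le\overline G_j\le G^0.$$

Let $W_\eta$ be the total weight of the edges that cross $\mu$ and avoid $D$. For $i\in D$, let $w_i^\pm$ be the total weight from $i$ to the vertices outside $D$ on each side. Optimizing each value on $D$ separately gives
$$0\le G^0-W_\eta-\sum_{i\in D}\frac{w_i^-w_i^+}{w_i^-+w_i^+}\le C|D|^2,\qquad W_\eta\le C|U|^2.\tag{A.5}$$

**Step 4: bounded $M$.** With probability at least $1-C\eta M$, the set $D$ is empty, and then $G^0\le C|U|^2$. This proves tightness, and the assertion for $M_\infty=0$.

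Suppose that $M_\infty>0$, and fix $s$. By the Poisson approximation, with probability bounded below, both $(\mu-2\eta,\mu-\eta)$ and $(\mu+\eta,\mu+2\eta)$ contain at least $s$ vertices, simultaneously at all midpoints. By (A.1) these two groups are completely joined, so $W_\eta\ge cs^2$. This proves part 3.

From now on $M\to\infty$, and $\mu+z_i$ denotes the position of a vertex $i\in D$.

**Step 5: $\alpha<1$.** By (A.1) and (4.5), $W_\eta/M^2$ converges to the integral defining $\xi_j$, restricted to $|x-\mu|>\eta$ and $|y-\mu|>\eta$. The full integral is finite, because $\int_0^1z^{-\alpha}dz<\infty$.

The weight from $i\in D$ across $\mu$ is at most $CM|z_i|^{-\alpha}$, and $\mathbb E\sum_{i\in D}|z_i|^{-\alpha}\le CM\eta^{1-\alpha}$. Also $|D|\le C\eta M$. Letting $\eta\to0$ in (A.5) gives $G^0/M^2\to\xi_j$ in probability.

**Step 6: $\alpha\ge1$.** Now $b_n\to\infty$, so the terms $W_\eta$ and $|D|^2$ in (A.5) are negligible. We write $\epsilon$ for errors that vanish, uniformly over $i\in D$, as $n\to\infty$ and then $\eta\to0$.

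The arc of radius $\rho_i$ about $i$ ends at distance $\delta_-=\Delta+z_i-\rho_i$ from $\varphi_j$ and at distance $\delta_+=\Delta-z_i-\rho_i$ from $\varphi_{j+1}$. Thus $\delta_--\delta_+=2z_i$. By (A.1), $\delta_\pm\le3\eta$. By (4.3) and (4.5), $\delta_\pm\ge c\sigma$, and $u\sigma\asymp(N/k)^{1/\alpha}\to\infty$.

Let $x$ be the fraction of the vertices of this arc that lie on the left. Proposition 4.1(2) and (4.5) give
$$kx=(1+\epsilon)M\gamma_j\delta_-^{-\alpha},\qquad k(1-x)=(1+\epsilon)M\gamma_{j+1}\delta_+^{-\alpha}.$$
Therefore $z_i/\sigma=\zeta_j(x)+\epsilon(1+|\zeta_j(x)|)$. The function $\Phi$ is positive and continuous, and
$$\Phi(t)\sim\gamma_j(2t)^{-\alpha},\qquad\Phi(-t)\sim\gamma_{j+1}(2t)^{-\alpha},\qquad t\to\infty.\tag{A.6}$$
It follows that $x(1-x)=(1+\epsilon)\Phi(z_i/\sigma)$.

On each side, $i$ makes at least $cM\eta^{-\alpha}$ choices. At most $CM\eta^{-\alpha/2}$ of them have $\delta>\sqrt\eta$, and the others have weight $K(\Delta)+\epsilon$. At most $CM$ vertices choose $i$. Hence $w_i^-=(1+\epsilon)K(\Delta)kx$ and $w_i^+=(1+\epsilon)K(\Delta)k(1-x)$. We conclude that
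$$G^0=(1+\epsilon)K(\Delta)S_n+O_\eta(M^2),\qquad S_n=k\sum_{i\in D}\Phi(z_i/\sigma).\tag{A.7}$$

The $z_i$ form a binomial point process with intensity $(1+o(1))Mh(\mu+z)$, and $k\Phi(z/\sigma)\asymp M(\sigma+|z|)^{-\alpha}$. We evaluate $S_n$ in three cases.

*Case $\alpha=1$.* Put $z_0=1/(M\sqrt{b_n})$. With probability tending to one, no vertex has $|z_i|<z_0$. By (A.6), the sum over the other vertices has mean asymptotic to
$$\kappa_jM^2\log\frac1{\sigma+z_0}\sim\kappa_jM^2b_n.$$
Its variance is at most $CM^3/z_0=o(M^4b_n^2)$.

*Case $\alpha>1$, $\tau=\infty$.* Here $M^2b_n=kM\sigma$ for large $n$. The mean of $S_n$ is asymptotic to $kM\sigma\,h(\mu)\int\Phi$, and its variance is $O(k^2M\sigma)=o((kM\sigma)^2)$. Moreover,
$$h(\mu)\int\Phi=h(\mu)\int_0^1x(1-x)|\zeta_j'(x)|\,dx=\frac{\kappa_j}{\alpha}\int_0^1x^{-1/\alpha}(1-x)\,dx=\frac{\alpha\kappa_j}{(\alpha-1)(2\alpha-1)}.$$

*Case $\alpha>1$, $\tau<\infty$.* Here $M^2b_n=k\min\{M\sigma,(M\sigma)^\alpha\}\asymp M^{1+\alpha}$. The points $Mz_i$ converge to $\Pi_j$, jointly over $j$ with independent limits. The terms with $|Mz_i|>R$ have expected sum at most $CM^{1+\alpha}R^{1-\alpha}$.

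If $\tau>0$, it follows that $S_n/k\Rightarrow\sum_{t\in\Pi_j}\Phi(t/\tau)$. If $\tau=0$, then (A.6) gives
$$\frac{S_n}{M^{1+\alpha}}\Rightarrow\sum_{t\in\Pi_j,\,t>0}\gamma_j(2t)^{-\alpha}+\sum_{t\in\Pi_j,\,t<0}\gamma_{j+1}(2|t|)^{-\alpha}.$$
The points $2t/\gamma_j^{1/\alpha}$ for $t>0$ and $2|t|/\gamma_{j+1}^{1/\alpha}$ for $t<0$ together form a Poisson process of rate $\kappa_j$ on $(0,\infty)$. The limit therefore has the law of $\kappa_j^\alpha\sum_l\Gamma_{j,l}^{-\alpha}$.

In each case the limit is finite, positive and independent of $\eta$. Letting $\eta\to0$ in (A.7) completes the proof of part 2. ∎
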